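# The price of an unknown kernel in sup-norm estimation for censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely an estimator of a lifetime density, built from right-censored data, can match the best kernel estimator in sup-norm when both the best kernel and the best bandwidth are unknown. On a fixed interval, the density is assumed continuous, with known positive upper and lower bounds, and the probability of being at risk has a known positive lower bound. The benchmark is the smallest risk over non-random kernels supported by $[-1,1]$ and bandwidths between $n^{-1}\log^2n$ and $n^{-\beta}$, measured on a slightly larger interval than our own error. For the class of all kernels with $L_2$-norm at most $\rho$ and total variation at most polynomial in $n$, the benchmark is matched in probability within a factor $O(\rho)$. This order is optimal when $\rho\le n^{(1-\beta)/5}$ and variation of order $\rho^5\sqrt{\log n}$ is allowed. For the class of all kernels with variation at most $M_n$, a bounded factor is attainable if and only if $M_n=O(\sqrt{\log n})$. We give applications to oscillating densities, failure rates and adaptive filtering.

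AMS 2020 Classification: 62G07, 62G20, 62N01, 62N02, 42A85.

Keywords and phrases: Kernel selection, oracle inequalities, sup-norm loss, right censorship model, Kaplan–Meier estimator, adaptive filtering.

## 1 Introduction and main results

### 1.1 An outline of the results

Let $X_1,\dots,X_n$ be independent positive lifetimes with continuous distribution function $F$. Let $Y_1,\dots,Y_n$ be independent positive censoring times with continuous distribution function $G$, independent of the lifetimes. One observes only
$$T_i=X_i\wedge Y_i,\qquad \delta_i=1_{\{X_i\le Y_i\}},\qquad 1\le i\le n.$$
Write $F_n$ and $G_n$ for the Kaplan–Meier estimators of $F$ and $G$.

Fix non-degenerate compact intervals $I\subset I'\subset J=[A,B]\subset[0,\infty)$, each interior to the next, and a constant $\kappa>1$. Let $\mathcal P$ be the set of pairs $(F,G)$ such that $F$ has a continuous density $f$ on $J$ and
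$$\kappa^{-1}\le f\le\kappa\ \text{ on }J,\qquad (1-F(B))(1-G(B))\ge\kappa^{-1}.$$
We take $\kappa$ so large that $\mathcal P$ contains a pair whose density equals a constant $c_0\in(\kappa^{-1},\kappa)$ on $J$. We write $\|\cdot\|_U$ for the sup-norm on a set $U$, and $V(g)$ for the total variation of $g$ on $\mathbb R$.

Ouadah [17] proved that the sharp limit law for the random error of kernel estimators of $f$ holds uniformly in the bandwidth and over kernels whose variation is at most a fixed constant. That theorem allows the kernel to be chosen from the data. We study the next question: how well can the data replace knowledge of the best kernel, and how large may the class of kernels be?

Theorems 1 and 2 in §1.2 give the answers. The first rests on a deterministic inequality, stated as Theorem 3 in §1.3. The proofs are in §2. In §3 we treat oscillating densities, failure rates and adaptive filtering in Gaussian noise.

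### 1.2 Competing with the best kernel estimator

A *kernel* is a real right-continuous function $K$ of bounded variation which vanishes outside $[-1,1]$ and has integral 1. Put $K_h=h^{-1}K(\cdot/h)$ and
$$f_{n,K,h}(x)=\int K_h(x-t)\,dF_n(t).$$
For $\rho,M\ge1$, consider the classes
$$\mathcal K(M)=\{K:V(K)\le M\},\qquad \mathcal K(\rho,M)=\{K\in\mathcal K(M):\|K\|_2\le\rho\}.$$
The first is the class of [17], with a common support.

Fix $\beta\in(0,1)$ and set $\mathcal H_n=[n^{-1}\log^2n,\ n^{-\beta}]$. The benchmark attached to a class $\mathcal K$ is
$$\mathcal R_n(\mathcal K)=\inf_{K\in\mathcal K}\ \inf_{h\in\mathcal H_n}\mathbb E\,\|f_{n,K,h}-f\|_{I'}.\tag{1}$$
It depends on the unknown pair $(F,G)$. We call a factor $\gamma_n$ *attainable* for classes $\mathcal K_n$ if there are estimators $\tilde f_n$ with
$$\sup_{\mathcal P}\ \mathbb P\big(\|\tilde f_n-f\|_I>\gamma_n\mathcal R_n(\mathcal K_n)\big)\to0 .$$

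**Theorem 1.** *Fix $a\ge1$. There are constants $c,C>0$, depending only on $I,I',J,\kappa,\beta,a$, with the following properties for all $\rho_n,M_n\ge1$.*

(i) *If $M_n\le n^a$, the factor $C\rho_n$ is attainable for $\mathcal K(\rho_n,M_n)$.*

(ii) *For all large $n$ such that $\rho_n\le n^{(1-\beta)/5}$ and $M_n\ge C\rho_n^5\sqrt{\log n}$, every estimator $\tilde f_n$ satisfies*
$$\sup_{\mathcal P}\ \mathbb P\Big(\|\tilde f_n-f\|_I>c\,\rho_n\,\mathcal R_n\big(\mathcal K(\rho_n,M_n)\big)\Big)\ge\frac13 .$$

**Theorem 2.** *Let $M_n\ge1$. A bounded factor is attainable for $\mathcal K(M_n)$ if and only if*
$$M_n=O\big(\sqrt{\log n}\,\big).$$

**Remark 1.** 1°) The best attainable factor for $\mathcal K(\rho,n)$ is thus of exact order $\rho$ throughout the range $1\le\rho\le n^{(1-\beta)/5}$.

2°) No limit law of the type in [17] holds uniformly over $\mathcal K(1,n)$. This class contains a nonnegative kernel with a spike of height $n/4$ and width $n^{-2}$. Its estimator reaches $1/(4h)$ near every uncensored observation.

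3°) Both theorems cover the uncensored case. The lower bounds hold with $G$ known.

4°) Our estimators use $\kappa$. They are not themselves kernel estimators, and we make no claim about their computational cost. The benchmark concerns non-random $(K,h)$ and is measured on $I'$, while our error is measured on $I$.

5°) Above the threshold of Theorem 2, we do not determine the exact order of the best factor for $\mathcal K(M_n)$.

We now compare these statements with earlier work. For a fixed kernel, exact sup-norm laws under censoring are due to Diehl and Stute [7] and Deheuvels and Einmahl [5]. Like those of [17], they describe the random part of the error.

The search for the best kernel for a given density goes back to Watson and Leadbetter [19]. Under quadratic loss, Stone [18] showed that the data can match the best bandwidth. Dalelane [4] and Lerasle, Magalhães and Reynaud-Bouret [15] select the kernel as well. For other losses, oracle inequalities were proved by Devroye and Lugosi [6] in $L_1$, Goldenshluger and Lepski [9] in $L_p$, and Lepski [14] in sup-norm. These rely on uniform deviation bounds for the candidate family, and in [9, 14] the factor grows with the norm of the kernel. Bousquet, Kane and Moran [2] found the optimal factors for finitely many candidates in $L_1$.

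The closest results concern adaptive filtering of Gaussian sequences; see Goldenshluger and Nemirovski [10], Juditsky and Nemirovski [12], and Harchaoui, Juditsky, Nemirovski and Ostrovsky [11]. These authors discovered that an unknown filter of normalized $\ell_2$-norm $\rho$ can be imitated at a cost polynomial in $\rho$. In [11], the pointwise cost is bounded above by order $\rho^3\sqrt{\log n}$ and below by order $\rho\sqrt{\log n}$. We take two ideas from this work: measuring residuals by their Fourier transforms, and squaring the filter. The step from $\rho^3$ to $\rho$ comes from Lemma 5 below, which also applies in their model (§3.3).

For signals lying exactly in a finite-dimensional shift-invariant space, Ostrovskii [16] constructed reproducing filters with simultaneous $\ell_1$ and $\ell_\infty$ bounds on their spectrum. Lemma 5 obtains such bounds from an arbitrary kernel, while keeping control of its bias. We know of no earlier form of the threshold in Theorem 2.

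### 1.3 A stability inequality

Suppose that each of two functions is nearly reproduced by some kernel, and that their local Fourier transforms are close. The next theorem shows that the functions are then close pointwise.

**Theorem 3.** *Let $\rho\ge1$. For $i=1,2$, let $h_i>0$, and let $K_i$ be a real function vanishing outside $[-1,1]$ with $\|K_i\|_2\le\rho$. Put $\bar h=h_1\vee h_2$, and let $g_1,g_2$ be continuous on $U=[x-8\bar h,x+8\bar h]$. Assume that*
$$\Big|\int_We^{-\mathrm i\omega t}(g_1-g_2)(t)\,dt\Big|\le\eta\,|W|^{1/2}$$
*for all $\omega\in\mathbb R$ and all intervals $W\subset U$ of length $|W|\ge h_1\wedge h_2$. Then, for an absolute constant $C$,*
$$|g_1(x)-g_2(x)|\le C\rho\sum_{i=1}^2\Big\{\sup_{|t-x|\le7\bar h}\big|(K_i)_{h_i}*g_i-g_i\big|(t)+\frac{\eta\,\|K_i\|_2}{\sqrt{h_i}}\Big\}.$$

## 2 Proofs

### 2.1 Proof of Theorem 1

#### 2.1.1 Notation

Put $L=\log n$ and $\tau=(L/n)^{1/2}$. Constants $c,C$ may change from line to line. All assertions are for large $n$, uniformly over $\mathcal P$. We set $f=0$ off $J$ and introduce the measures
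$$\mu=f\,dt,\qquad \mu_n=1_J\,dF_n,\qquad \bar\mu_n(U)=\frac1n\sum_{i=1}^n\frac{\delta_i\,1_{U\cap J}(T_i)}{1-G(T_i)}.$$
Then $\mathbb E\bar\mu_n=\mu$, and $f_{n,K,h}=K_h*\mu_n$ on $I'$ for $h\in\mathcal H_n$. Define
$$\mathcal B(K,h)=\|K_h*f-f\|_{I'}+\tau\|K\|_2h^{-1/2}.$$
Every kernel has $\|K\|_2\ge2^{-1/2}$. We denote the uniform kernel $\frac121_{[-1,1)}$ by $K_0$.

Fourier transforms are $\hat g(\omega)=\int e^{-\mathrm i\omega t}g(t)\,dt$, and their $L_p$-norms are taken with respect to $d\omega/2\pi$. The unit mass at zero is denoted by $\iota$.

#### 2.1.2 Some useful facts

**Fact 1** (Bitouzé, Laurent and Massart [1], Theorem 1). *There is an absolute constant $C$ such that, for all $z>0$,*
$$\mathbb P\big(\sqrt n\,\|(1-G)(F_n-F)\|_{[0,B]}>z\big)\le2.5\,e^{-2z^2+Cz}.$$

The same inequality holds with the roles of $F$ and $G$ exchanged. The jump of $F_n$ at $T_i$ is $\delta_i/\{n(1-G_n(T_i-))\}$; see [17, §2.2.2]. Hence, for any fixed $a_2>0$, with probability at least $1-n^{-a_2}$,
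$$|\mu_n-\bar\mu_n|\le C\tau\,\bar\mu_n\quad\text{as measures.}\tag{2}$$

The next fact is Bernstein's inequality for the independent summands of $\bar\mu_n$.

**Fact 2.** *For bounded complex $g\in L_2$ and $z>0$, with probability at least $1-4e^{-z}$,*
$$\Big|\int g\,d(\bar\mu_n-\mu)\Big|\le C\Big(\|g\|_2\sqrt{z/n}+\|g\|_\infty\,z/n\Big).$$

#### 2.1.3 Preliminary lemmas

**Lemma 1.** *Fix $a_1,a_2>0$. Each of the following holds with probability at least $1-n^{-a_2}$.*

(i) *For a given integrable right-continuous $g$ with $V(g)\le n^{a_1}$,*
$$\|g*(\bar\mu_n-\mu)\|_J\le C\Delta(g),\qquad \|g*(\mu_n-\bar\mu_n)\|_J\le C\tau\{\|g\|_1+\Delta(g)\},$$
*where $\Delta(g)=\tau\|g\|_2+\tau^2\|g\|_\infty+n^{-1}$.*

(ii) *For all intervals $W\subset J$ with $|W|\ge\tau^2$ and all $|\omega|\le n^{a_1}$,*
$$\Big|\int_We^{-\mathrm i\omega t}\,d(\mu_n-\mu)(t)\Big|\le C\tau|W|^{1/2}.$$

**Proof.** (i) Cover $J$ by polynomially many cells $[x_k,x_k+\eta]$, with $\eta=n^{-2a_1-2}$. For $x$ in such a cell,
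$$|g(x-t)-g(x_k-t)|\le D_k(t):=2\|g\|_\infty\wedge|dg|\big([x_k-t,x_k-t+\eta]\big).$$
Both $\|D_k\|_1$ and $\|D_k\|_2$ are at most $1/n$. Apply Fact 2, with $z$ a large multiple of $L$, to all the functions $g(x_k-\cdot)$ and $D_k$. This gives the first bound. The second follows from (2) and the first bound applied to $|g|$.

(ii) Let $\omega$ and the endpoints of $W$ range over grids of mesh about $1/n$. Fact 2 and a union bound give
$$\Big|\int_We^{-\mathrm i\omega t}\,d(\bar\mu_n-\mu)\Big|\le C(\tau|W|^{1/2}+\tau^2).$$
In particular, each grid cell has $\bar\mu_n$-mass at most $C\tau^2$. Rounding arbitrary endpoints and frequencies to the grids therefore costs at most $C\tau^2$.

This proves (ii) for $\bar\mu_n$. It also shows that $\bar\mu_n(W)\le C|W|$ when $|W|\ge\tau^2$, and (2) completes the proof. □

The next lemma compares the risk with $\mathcal B(K,h)$, with constants that do not depend on the shape of the kernel.

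**Lemma 2.** *Uniformly over $K\in\mathcal K(n^a)$ and $h\in\mathcal H_n$,*
$$c\,\mathcal B(K,h)\le\mathbb E\|f_{n,K,h}-f\|_{I'}\le C\big\{\mathcal B(K,h)+\tau^2\|K\|_\infty/h\big\}.$$

**Proof.** Put $g=K_h$, $b=\|g*f-f\|_{I'}$ and $s=\tau\|g\|_2$. Note that $n^{-1/2}=o(s)$.

All the estimators involved are bounded by $\kappa n^{a+1}$. We may thus take expectations in Lemma 1(i), with $a_2=a+2$. Since $\|g\|_1\le\sqrt{2h}\,\|g\|_2$ and $\tau^3=o(1/n)$, we obtain the upper bound, and also
$$\mathbb E\|g*(\mu_n-\bar\mu_n)\|_J=o\big(s+\|g\|_\infty/n\big).$$
It remains to show that
$$r:=\mathbb E\|g*\bar\mu_n-f\|_{I'}\ge c\big(b+s+\|g\|_\infty/n\big).\tag{3}$$

Jensen's inequality gives $b\le r$, so that $\mathbb E\|g*(\bar\mu_n-\mu)\|_{I'}\le2r$. Write $g*\bar\mu_n=\sum_{i\le n}Z_i$, where $Z_i$ is the contribution of the $i$th observation. Extend $(Z_i)$ to an infinite independent sequence, and let $(\varepsilon_i)$ be independent random signs. We have $\|\mathbb EZ_i\|_{I'}\le(\kappa+b)/n$, so symmetrization gives
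$$\mathbb E\Big\|\sum_{i\le n}\varepsilon_iZ_i\Big\|_{I'}\le5r+\kappa n^{-1/2}=:t/4 .$$
The left side is nondecreasing and subadditive in the number of summands. Keeping one summand, we get
$$\mu(I)\,\|g\|_\infty/n\le\mathbb E\|Z_1\|_{I'}\le t/4.\tag{4}$$

Let $(N_u)$ be an independent Poisson process of rate $n$, and put $S_u=\sum_{i\le N_u}\varepsilon_iZ_i$. Since $\mathbb E\lceil N_1/n\rceil\le2$, we have $\mathbb E\|S_1\|_{I'}\le t/2$. By (4), there is $t_1\in[t,Ct]$ which bounds all jumps of $S$.

Choose $N\ge cn^\beta$ points of $I$ at mutual distances at least $3h$. The values of $S_1$ at these points are independent. With probability at least $1/2$, all are bounded by $t_1$. Hence one of these points $x$ satisfies $\mathbb P(|S_1(x)|>t_1)\le1/N$.

By Lévy's inequality, $S_u(x)$ leaves $[-t_1,t_1]$ by time 1 with probability at most $2/N$. At that moment it lies in $[-2t_1,2t_1]$. The strong Markov property gives
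$$\mathbb P\big(|S_1(x)|>2kt_1\big)\le(2/N)^k,\qquad k\ge0 .$$
With $\lambda=\log(N/4)/(2t_1)$, summation yields $\mathbb Ee^{\lambda S_1(x)}\le N/2$. On the other hand,
$$\log\mathbb Ee^{\lambda S_1(x)}=n\,\mathbb E\{\cosh(\lambda Z_1(x))-1\}\ge\frac{\lambda^2\|g\|_2^2}{2\kappa n}.$$
Therefore $t_1\ge c\|g\|_2\sqrt{(\log N)/n}\ge cs$. It follows that $r\ge cs$ and $t\le Cr$. Together with (4), this proves (3). □

#### 2.1.4 Proof of Theorem 1(i)

We use Theorem 3, whose proof in §2.3 is independent of the present section. Let $\mathcal B^*$ be the infimum of $\mathcal B(K,h)$ over $\mathcal K(\rho_n,M_n)\times\mathcal H_n$. By Lemma 2, it is enough to reach the error $C\rho_n\mathcal B^*$.

We first smooth on a negligible scale. Put $\epsilon=n^{-a-2}$, $\psi=(K_0)_\epsilon$, $y=\psi*\mu_n$ and $f^\circ=\psi*f$. Each $K_h*f$ is Lipschitz with constant $\kappa n^{a+1}$, so
$$\|f^\circ-f\|_I\le2\mathcal B^*+\kappa/n\le C\mathcal B^*.\tag{5}$$

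For a function $g$ on $I'$, define
$$\|g\|_*=\sup\Big\{|W|^{-1/2}\Big|\int_We^{-\mathrm i\omega t}g(t)\,dt\Big|:\ \omega\in\mathbb R,\ W\subset I'\text{ an interval},\ |W|\ge\tau^2\Big\}.$$
There is a constant $C_0$ such that, with probability at least $1-1/n$,
$$\|y-f^\circ\|_*\le C_0\tau.\tag{6}$$
For $|\omega|\le n^{a+3}$, this follows by averaging Lemma 1(ii) over translates of $W$. For larger $|\omega|$, integration by parts bounds the integral by $C/(\epsilon|\omega|)\le C/n$.

Fix an interval $I''$ which is interior to $I'$ and contains $I$ in its interior. For $g$ continuous on $I'$, set
$$\mathcal Q(g)=\inf\big\{\|K_h*g-g\|_{I''}+\tau\|K\|_2h^{-1/2}:\ K\in\mathcal K(\rho_n,M_n),\ h\in\mathcal H_n\big\}.$$
This functional is continuous in sup-norm and bounded away from zero. Since convolutions commute, $\mathcal Q(f^\circ)\le\mathcal B^*$.

Call a polynomial $g$ with rational coefficients *feasible* if $\|g-y\|_*\le2C_0\tau$. Let $\tilde f_n$ be the first feasible polynomial, in a fixed enumeration, at which $\mathcal Q$ is at most twice its infimum over feasible polynomials. Put $\tilde f_n=0$ if none is feasible.

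On the event (6), approximation of $f^\circ$ by polynomials shows that
$$\mathcal Q(\tilde f_n)\le2\mathcal B^*,\qquad\|\tilde f_n-f^\circ\|_*\le3C_0\tau .$$
Apply Theorem 3 at each $x\in I$, with $g_1=\tilde f_n$, $g_2=f^\circ$ and $\eta=3C_0\tau$, and with pairs $(K_i,h_i)$ which nearly attain $\mathcal Q(g_i)$. We get $\|\tilde f_n-f^\circ\|_I\le C\rho_n\mathcal B^*$, and (5) completes the proof. □

#### 2.1.5 Proof of Theorem 1(ii)

We place many nearly orthogonal patterns of small amplitude in the density. Next to one of them we hide a tall narrow spike. A kernel matched to that pattern recovers the spike, but the data do not reveal where it is. Nearly orthogonal vectors play a similar role in lower bounds for misspecified linear models [8, 13].

Write $\rho=\rho_n$, and set
$$h=n^{-\beta},\qquad b=\rho\tau h^{-1/2},\qquad m=\lceil\rho^4\sqrt L\,\rceil,\qquad N=\lceil e^{\kappa\sqrt L}\,\rceil .$$
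Then $\rho b\to0$ and $Nh\to0$.

*The patterns.* Fix a $C^1$ function $\chi$ supported by $[0,1]$, with $\int\chi=0$ and $\int\chi^2=1$. The function $\zeta(s)=\int\chi(t)\chi(t+s)\,dt$ vanishes outside $(-1,1)$. It satisfies $|\zeta|\le\zeta(0)=1$ and $\int\zeta=0$.

Given signs $\varepsilon_{il}$ for $1\le i\le N$ and $0\le l<m$, put $\pi_i(t)=\sum_l\varepsilon_{il}\chi(mt-l)$. With $\varepsilon_{il}=0$ for other values of $l$,
$$c_{ij}(s):=\int\pi_i(t)\pi_j(t+s)\,dt=\sum_{|r|<m}\Big(\frac1m\sum_l\varepsilon_{il}\varepsilon_{j,l+r}\Big)\zeta(ms-r).$$
Draw the signs independently and uniformly. Unless $i=j$ and $r=0$, the inner sum consists of at most $m$ independent signs, because the pairs of indices involved form a forest. By Hoeffding's inequality and a union bound, some choice of signs satisfies
$$\big\|c_{ij}-1_{\{i=j\}}\zeta(m\,\cdot)\big\|_\infty\le2\Big(\frac{2\log(8mN^2)}m\Big)^{1/2}\le\frac C\rho\quad\text{for all }i,j.\tag{7}$$
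Fix such a choice.

*The densities.* Take points $x_1,\dots,x_N$ in the middle half of $I$, spaced by $3h$. Put
$$u(x)=b\sum_{j}\pi_j\Big(\frac{x-x_j}h\Big),\qquad v_i(x)=\frac{\rho b}2\,\zeta\Big(\frac{m(x-x_i)}h\Big).$$
Start from the pair in $\mathcal P$ with constant density $c_0$ on $J$. Replace this density on $J$ by $f_0=c_0+u$, or by $f_i=f_0+v_i$. The perturbations have integral zero and tend uniformly to zero, so all the new pairs belong to $\mathcal P$. Moreover,
$$\|f_i-f_0\|_I=\rho b/2,\qquad1\le i\le N.\tag{8}$$

*The kernels.* For $i\ge1$, let $K_i(t)=K_0(t)+\frac\rho2\pi_i(-t)$. Then
$$\|K_i\|_2^2=\tfrac12+\tfrac14\rho^2\le\rho^2,\qquad\|K_i\|_\infty\le C\rho,\qquad V(K_i)\le C\rho^5\sqrt L .$$
Thus $K_0,\dots,K_N$ belong to $\mathcal K(\rho,M_n\wedge n)$. On $I'$, for $i\ge1$,
$$(K_i)_h*f_i-f_i=\big\{(K_0)_h*u-u\big\}+\Big\{\frac{\rho b}2\sum_jc_{ij}\Big(\frac{\cdot-x_j}h\Big)-v_i\Big\}+(K_i)_h*v_i .$$
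The first term is at most $Cb$ in absolute value. So is the second, by (7), since the summands have disjoint supports. The third is at most $C\rho^2b/m\le Cb$. The bias of $K_0$ at $f_0$ is also at most $Cb$. Lemma 2 now gives
$$\mathcal R_n\big(\mathcal K(\rho,M_n)\big)\le Cb\quad\text{at each of }f_0,\dots,f_N.\tag{9}$$

*The spike cannot be detected.* Let $P_i$ be the law of the full sample $(X_k,Y_k)_{k\le n}$ under $f_i$, and let $\bar P=N^{-1}\sum_{i\ge1}P_i$. The $v_i$ have disjoint supports and zero integrals. Hence
$$\chi^2(\bar P,P_0)\le\frac1N\max_i\exp\Big(n\int\frac{v_i^2}{f_0}\Big)\le\frac1N\exp\Big(\frac{\kappa\rho^4L}{2m}\Big)\le e^{-\kappa\sqrt L/2}\to0 .$$
Suppose that $P_i(\|\tilde f_n-f_i\|_I\ge\rho b/4)<1/3$ for every $i\ge0$. By (8), the event $\{\|\tilde f_n-f_0\|_I\ge\rho b/4\}$ would have probability below $1/3$ under $P_0$ and above $2/3$ under $\bar P$. This contradicts the last display. The assertion follows from (9). □

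### 2.2 Proof of Theorem 2

Suppose that $M_n/\sqrt L\to\infty$ along a subsequence. Along it, choose $\rho_n\to\infty$ so slowly that Theorem 1(ii) applies. Since $\mathcal R_n(\mathcal K(M_n))\le\mathcal R_n(\mathcal K(\rho_n,M_n))$, no bounded factor is attainable.

For the converse, we may enlarge the class and assume that $M:=M_n=C_1\sqrt L$. Constants may now depend on $C_1$. We show that one part of the sample can select $e^{O(M)}$ points at which it suffices to estimate $f$.

#### 2.2.1 Notation

Let $\mathcal D=\{2^{-l}n^{-\beta}:l\ge0\}\cap\mathcal H_n$, which has at most $2L$ elements. Choose $(K,h)\in\mathcal K(M)\times\mathcal H_n$ at which $\mathcal B$ is at most twice its infimum. Put $k=K_h$ and $R=\mathcal B(K,h)$. By Lemma 2, it suffices to reach the error $CR$.

Let $h_*\in\mathcal D$ satisfy $h\le h_*<2h$. Then $k$ vanishes outside $[-h_*,h_*]$, and
$$V(k)\le2M/h_*,\qquad\|k\|_1\le2M,\qquad R\ge\tau\|k\|_2\ge\tau(2h_*)^{-1/2}.\tag{10}$$

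Fix a real even Schwartz function $\varphi$ with $\hat\varphi=1$ on $[-1,1]$ and $\hat\varphi=0$ off $[-2,2]$. Write $\varphi^\Omega(t)=\Omega\varphi(\Omega t)$. For $h\in\mathcal D$, set $\Omega_h=\Lambda M/h$, where the constant $\Lambda\ge4$ is chosen in Lemma 3. Note that $\tau^2\Omega_h\le1$.

To control the tails of $\varphi$, put $\ell=n^{-\beta/2}$, fix an integer $j>6/\beta$, and define
$$w(x)=\big(1+\operatorname{dist}(x,I)/\ell\big)^{-j},\qquad\|u\|_w=\sup_{\mathbb R}w|u|,\qquad|q|_w=\int|q(t)|(1+|t|/\ell)^j\,dt .$$
Then $\|q*u\|_w\le|q|_w\|u\|_w$ and $|\varphi^{\Omega_h}|_w\le C$. Since $w\le n^{-3}$ off $I'$,
$$\|u\|_w\le\|u\|_{I'}\vee R\quad\text{whenever }\|u\|_\infty\le n^2.\tag{11}$$
In particular, $e:=f-k*f$ satisfies $\|e\|_w\le R$.

#### 2.2.2 Two approximation lemmas

**Lemma 3.** *For a sufficiently large constant $\Lambda$, we have $\|\varphi^{\Omega_h}*f-f\|_w\le CR$ for all $h\in\mathcal D$ with $h\le h_*$.*

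**Proof.** Put $\Omega=\Omega_h$, $u=f-\varphi^\Omega*f$ and $k^\sharp=k-\varphi^{\Omega/2}*k$. The function $k-k(\cdot-s)$ has $L_1$-norm at most $|s|V(k)$, and vanishes for $|t|>h_*+|s|$. Averaging against $\varphi^{\Omega/2}$ gives
$$|k^\sharp|_w\le CV(k)/\Omega\le2C/\Lambda,$$
where $C$ depends only on $\varphi$ and $j$. Choose $\Lambda$ to make this at most $1/2$.

On the Fourier side one sees that $\varphi^{\Omega/2}*u=0$. Consequently
$$u=k^\sharp*u+(e-\varphi^\Omega*e).$$
Thus $\|u\|_w\le\frac12\|u\|_w+CR$. Since $u$ is bounded, the lemma follows. □

From now on, $\Omega=\Omega_{h_*}$. For a function $y$ and $x\in I$, let $y_x$ be the restriction of $y(x+\cdot)$ to $[-h_*,h_*]$.

**Lemma 4.** *There is a constant $C_2$ with the following property. For every real Schwartz function $y$ with spectrum in $[-2\Omega,2\Omega]$, there is a linear space $E\subset C[-h_*,h_*]$ of dimension at most $C_2M$ such that, in sup-norm,*
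$$\operatorname{dist}(y_x,E)\le e^{-M}\|y-k*y\|_w\quad\text{for all }x\in I .$$

**Proof.** The entire function $\Psi=1-\hat k$ satisfies $|\Psi|\le e^{CM}$ on the disc $|z-\Omega|\le16\Omega$, by (10). Also $|\hat k(\Omega)|\le V(k)/\Omega\le1/2$, so $|\Psi(\Omega)|\ge1/2$.

Let $z_1,\dots,z_d$ be the zeros of $\Psi$ in $|z-\Omega|\le8\Omega$, with multiplicities. Jensen's formula gives $d\le CM$. Put $P(z)=\prod_{l\le d}\{(z-z_l)/\Omega\}$.

We have $|P|\ge1$ on the circle $|z-\Omega|=16\Omega$. The maximum principle gives $|\Psi/P|\le e^{CM}$ inside it. At the centre, $|\Psi/P|\ge8^{-d}/2$. Apply Harnack's inequality to the nonnegative harmonic function $CM-\log|\Psi/P|$ on $|z-\Omega|<8\Omega$. It yields
$$|P/\Psi|\le e^{CM}\quad\text{on }|z-\Omega|\le6\Omega.\tag{12}$$

For an integer $D\ge d$, put $Q(z)=(z/\Omega)^{D-d}P(z)$, and define $\vartheta$ by
$$\hat\vartheta(\omega)=\hat\varphi\big(\omega/(2\Omega)\big)\,Q(\omega)/\Psi(\omega).$$
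The disc in (12) contains the $\Omega$-neighbourhood of $[-4\Omega,4\Omega]$, which supports $\hat\vartheta$. By Cauchy's estimates, $\hat\vartheta(\Omega\,\cdot)$ and its first $j+2$ derivatives are bounded by $7^De^{CM}$, with $C$ independent of $D$. Hence $|\vartheta|_w\le7^De^{CM}$.

Comparing Fourier transforms gives $Q(-\mathrm i\partial)y=\vartheta*(y-k*y)$. Therefore, within distance $h_*$ of $I$,
$$|Q(-\mathrm i\partial)y|\le7^De^{CM}\|y-k*y\|_w .$$

The operator $Q(-\mathrm i\partial)$ is a product of $D$ factors $(-\mathrm i\partial-z)/\Omega$ with $|z|\le9\Omega$. Its Green function is a convolution of $D$ exponentials, and is bounded by $\Omega^D|t|^{D-1}e^{9\Omega|t|}/(D-1)!$. So $y_x$ differs from the solution of $Q(-\mathrm i\partial)v=0$ with the same Cauchy data at zero by at most
$$\frac{(7\Omega h_*)^D}{D!}\,e^{CM}\|y-k*y\|_w\le\Big(\frac{21\Lambda M}D\Big)^De^{CM}\|y-k*y\|_w .$$
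Take $D=\lceil C'M\rceil$ with $C'$ large, and let $E$ consist of the real parts of the homogeneous solutions. □

#### 2.2.3 Construction of the estimator

Form three disjoint subsamples of size $\lfloor n/3\rfloor$. Let $\mu^{(i)}$ be the analogue of $\mu_n$ for the $i$th subsample, and put $y^{(i)}_h=\varphi^{\Omega_h}*\mu^{(i)}$. Set $C_3=C_2\log5$.

*Step 1: estimation at few points.* Let $S\subset I$ have at most $e^{C_3M}$ points and be independent of the $i$th subsample. There is a constant $C_4$ such that, with probability tending to one,
$$\|y_h^{(i)}-\varphi^{\Omega_h}*f\|_S\le\sigma_h:=C_4\tau h^{-1/2}\quad\text{for all }h\in\mathcal D.\tag{13}$$
To see this, use Fact 2 with $z=(C_3+1)M$, a union bound, and the second inequality of Lemma 1(i). The failure probability is $O(Le^{-M}+L/n)$. The resulting bound is
$$C\big\{(\Omega_hM/n)^{1/2}+\Omega_hM/n+\tau\big\}.$$
Since $M^2=C_1^2L$, we have $\Omega_hM/n\le C\tau^2/h\le C$, which proves (13). This computation is the source of the threshold.

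*Step 2: one candidate for each bandwidth.* For $h\in\mathcal D$, use the first subsample to choose a set $S_h\subset I$ of at most $e^{C_3M}$ points, and coefficients $c_s(x)$ with $\sum_{s\in S_h}|c_s(x)|\le2$. Choose them to minimize, to within $1/n$,
$$\sup_{x\in I}\ \sup_{|t|\le h}\Big|y_h^{(1)}(x+t)-\sum_{s\in S_h}c_s(x)\,y_h^{(1)}(s+t)\Big|.\tag{14}$$
By uniform continuity, rational points and rational step functions suffice, so the choice can be made measurably. Define
$$\tilde f_{n,h}(x)=\sum_{s\in S_h}c_s(x)\,y_h^{(2)}(s).$$
Comparing windows in this way is related to the non-local means of [3].

We claim that, with probability tending to one,
$$\|\tilde f_{n,h_*}-f\|_I\le CR.\tag{15}$$
Write $y=y^{(1)}_{h_*}$ and $g=k*\varphi^\Omega$. Then
$$k*y-f=g*(\mu^{(1)}-\mu)+(\varphi^\Omega*f-f)-\varphi^\Omega*e .$$
We have $\|g\|_1+\|g\|_2\le C\|k\|_2$ and $\|g\|_\infty\le C\sqrt\Omega\,\|k\|_2$. Apply Lemma 1(i) to $g$ and to $\varphi^\Omega$, and use Lemma 3, (10) and (11). With probability tending to one,
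$$\|k*y-f\|_w\le CR,\qquad\|y-f\|_w\le C(R+\tau\sqrt\Omega)\le C\sqrt M\,R.\tag{16}$$
By Lemma 4, each $y_x$ lies within $\eta:=Ce^{-M}\sqrt M\,R$ of some $v_x\in E$.

Let $\mathcal V$ be the closed absolutely convex hull of $\{v_x:x\in I\}$. Norm its span so that $\mathcal V$ is the unit ball. A maximal $\frac12$-separated subfamily $\{v_s\}$ of $\{v_x\}$ has at most $5^{C_2M}$ members, by comparison of volumes. If $\mathcal V_0$ is the absolutely convex hull of this subfamily, then $\mathcal V\subset\mathcal V_0+\frac12\mathcal V$. Iteration gives $\mathcal V\subset2\mathcal V_0$.

It follows that the infimum of (14) at $h=h_*$ is at most $3\eta$. Integrating against $k(-t)$, we find that the chosen points and coefficients satisfy
$$\Big|k*y(x)-\sum_sc_s(x)\,k*y(s)\Big|\le2M(3\eta+1/n)\le CR .$$
By (16), $|f(x)-\sum_sc_s(x)f(s)|\le CR$ for all $x\in I$. By (13), Lemma 3 and (10), $|y^{(2)}_{h_*}-f|\le CR$ on $S_{h_*}$. This proves (15).

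*Step 3: choosing a candidate.* We combine a Goldenshluger–Lepski rule [9] with a minimum distance rule of Yatracos type [6]. For each pair $h,h'\in\mathcal D$, pick a point where $|\tilde f_{n,h}-\tilde f_{n,h'}|$ is largest. The set $S$ of these points has at most $4L^2$ elements and is independent of the third subsample. We work on the events (13), for $i=3$, and (15).

Let $\hat h$ minimize over $\mathcal D$ the criterion
$$\Gamma(h)=\max_{h'\in\mathcal D,\ h'\le h}\big(\|y_h^{(3)}-y_{h'}^{(3)}\|_S-2\sigma_{h'}\big)_++2\sigma_h .$$
Lemma 3 and (13) give $\Gamma(h_*)\le CR$. Whichever of $\hat h$ and $h_*$ is larger,
$$\|y^{(3)}_{\hat h}-y^{(3)}_{h_*}\|_S\le\Gamma(\hat h)+\Gamma(h_*)\le CR .$$
Hence $\|y^{(3)}_{\hat h}-f\|_S\le CR$.

Let $\tilde f_n$ be a candidate $\tilde f_{n,h}$ closest to $y^{(3)}_{\hat h}$ on $S$. By the definition of $S$,
$$\|\tilde f_n-\tilde f_{n,h_*}\|_I=\|\tilde f_n-\tilde f_{n,h_*}\|_S\le2\|\tilde f_{n,h_*}-y^{(3)}_{\hat h}\|_S\le CR .$$
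With (15), this gives $\|\tilde f_n-f\|_I\le CR$. The construction uses none of $k$, $h_*$ and $R$, so Theorem 2 is proved. □

### 2.3 Proof of Theorem 3

The Fourier transform of a kernel of norm $\rho$ can have peaks of height of order $\rho$. Each convolution with the kernel may then cost a factor $\rho$. The next lemma removes these peaks and keeps the support compact.

**Lemma 5.** *Let $K\in L_2$ be real and vanish outside $[-1,1]$. There are real functions $\phi$ and $p$, vanishing outside $[-4,4]$ and $[-3,3]$ respectively, such that*
$$\iota-\phi=(\iota+p)*(\iota-K)\tag{17}$$
*and*
$$\|\hat\phi\|_\infty\vee\|\hat p\|_\infty\le3,\qquad\|\phi\|_2\vee\|p\|_2\le3\|K\|_2,\qquad\|\hat\phi\|_1\le2\|K\|_2^2.\tag{18}$$

**Proof.** The map $Tu=K*u$ is a Hilbert–Schmidt operator from $L_2[-1,1]$ to $L_2[-2,2]$. Let $(u_l)$ be a real orthonormal basis of eigenfunctions of $T^*T$, with eigenvalues $\lambda_l\ge0$. Then $\sum_l\lambda_l=2\|K\|_2^2$. Define
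$$q=\frac12\sum_l\frac{\lambda_l}{1+\lambda_l}\,u_l*u_l(-\,\cdot),\qquad\text{so that}\qquad\hat q=\frac12\sum_l\frac{\lambda_l}{1+\lambda_l}|\hat u_l|^2 .$$
The first series converges uniformly, and $q$ vanishes outside $[-2,2]$.

Parseval's identity on $[-1,1]$ gives $\sum_l|\hat u_l(\omega)|^2=2$ for every $\omega$. Hence
$$0\le\hat q\le1,\qquad\|\hat q\|_2^2\le\|\hat q\|_1\le\|K\|_2^2.\tag{19}$$
The functions $Tu_l/\sqrt{1+\lambda_l}$ are orthogonal in $L_2[-2,2]$ and have norm at most one. Bessel's inequality on that interval gives
$$(1-\hat q)\,|\hat K|^2=\frac12\sum_l\frac{|\widehat{Tu_l}|^2}{1+\lambda_l}\le2.\tag{20}$$

Now set
$$\hat\phi=\hat q+(1-\hat q)\hat K^2,\qquad\hat p=(1-\hat q)\hat K-\hat q .$$
The supports are as stated, and $1-\hat\phi=(1-\hat q)(1-\hat K^2)=(1+\hat p)(1-\hat K)$. The bounds (18) follow from (19), (20) and $\|\phi\|_2^2\le\|\hat\phi\|_\infty\|\hat\phi\|_1$. □

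Up to normalization, $1-\hat q$ is the reciprocal Christoffel function of the weight $1+|\hat K|^2$ for band-limited functions. It acts as a quantitative multiplier of Beurling–Malliavin type.

**Proof of Theorem 3.** Apply Lemma 5 to $K_i$. Let $\phi_i,p_i$ be the resulting functions, rescaled to bandwidth $h_i$ in the same way as kernels. Put $d=g_1-g_2$ and $e_i=g_i-(K_i)_{h_i}*g_i$. By (17), at the point $x$,
$$d=(\phi_1+\phi_2-\phi_1*\phi_2)*d+(\iota-\phi_2)*(\iota+p_1)*e_1-(\iota-\phi_1)*(\iota+p_2)*e_2.\tag{21}$$

The Cauchy–Schwarz inequality and (18) give $\|\phi_i\|_1+\|p_i\|_1\le C\rho$. In the product $\phi_2*p_1$, bound the Fourier transform of the factor with the smaller bandwidth by 3. This gives $\|\phi_2*p_1\|_2\le9\rho\,\bar h^{-1/2}$. The product vanishes outside $[-7\bar h,7\bar h]$, so $\|\phi_2*p_1\|_1\le C\rho$. The same holds for $\phi_1*p_2$. The last two terms of (21) are therefore bounded by
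$$C\rho\sum_{i}\ \sup_{|t-x|\le7\bar h}|e_i(t)| .$$

If $\phi$ vanishes outside $[-r,r]$ and $h_1\wedge h_2\le r\le8\bar h$, Fourier inversion and the hypothesis give
$$|\phi*d(x)|\le\|\hat\phi\|_1\,\eta\sqrt{2r}.$$
Use this for $\phi_i$, with $r=4h_i$ and $\|\hat\phi_i\|_1\le2\|K_i\|_2^2/h_i$. Use it for $\phi_1*\phi_2$ with $r=8\bar h$, again bounding the transform of the narrower factor by 3. The first term of (21) is then at most
$$C\eta\sum_i\|K_i\|_2^2\,h_i^{-1/2}\le C\rho\,\eta\sum_i\|K_i\|_2\,h_i^{-1/2}.\qquad\square$$

## 3 Some applications

### 3.1 Oscillating lifetime densities

Theorem 1 covers densities with fast periodic components of unknown frequencies. They are the analogues of the modulated signals studied in adaptive filtering [10, 12].

Fix an integer $k\ge1$ and $s_0>0$, and take $\beta<1/(2s_0+1)$. Consider the pairs in $\mathcal P$ for which, on $J$,
$$f(t)=\sum_{|l|\le k}f_l(t)\,e^{\mathrm i\omega_lt},\qquad\omega_{-l}=-\omega_l,\qquad|\omega_l|\le n^a.$$
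Assume that the $f_l$ lie in a fixed Hölder ball of order $s\in(0,s_0]$.

**Corollary 1.** *There is a constant $\rho$, depending only on $k$ and $s_0$, such that the estimator of Theorem 1(i) for $\mathcal K(\rho,n^{a+1})$ satisfies, uniformly over these pairs,*
$$\|\tilde f_n-f\|_I=O_{\mathbb P}\big((n^{-1}\log n)^{s/(2s+1)}\big).$$
*It uses neither $s$ nor the frequencies.*

**Proof.** Let $K^0$ be a $C^1$ kernel supported by $|t|\le1/(2k+1)$, with vanishing moments of orders $1,\dots,\lfloor s_0\rfloor$. Put $h=(L/n)^{1/(2s+1)}$ and $K^l(t)=K^0(t)e^{\mathrm ih\omega_lt}$. Define $K$ by
$$\iota-K=(\iota-K^{-k})*\cdots*(\iota-K^k).$$
Then $K$ is real, and it has integral 1 because $\omega_0=0$. Also $\|K\|_\infty\le C$ and $V(K)\le Cn^a$.

Convolution with $\iota-K^l_h$ sends the $l$th term of $f$ to $e^{\mathrm i\omega_lt}(f_l-K^0_h*f_l)=O(h^s)$. The other factors have bounded total mass. So the bias is $O(h^s)$, and Lemma 2 and Theorem 1(i) give the result. □

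### 3.2 Kernel failure rate estimation

Let $\lambda=f/(1-F)$ be the failure rate. Put $S_n=(1-F_n)\vee\kappa^{-1}$ and $\lambda_{n,K,h}=f_{n,K,h}/S_n$.

**Corollary 2.** *For $M_n\le n^a$, Theorems 1 and 2 remain true when $f$ and $f_{n,K,h}$ are replaced by $\lambda$ and $\lambda_{n,K,h}$ in the loss and in (1). The constants $c,C$ may change, and $1/3$ is replaced by $1/4$.*

**Proof.** For any function $g$, on $J$,
$$|g-f|-\kappa^3|F_n-F|\le|g/S_n-\lambda|\le\kappa|g-f|+\kappa^3|F_n-F| .$$
By Fact 1, $\|F_n-F\|_J\le C\tau$ with probability at least $1-1/n$, and also in mean. By Lemma 2, $\mathcal R_n\ge c\tau n^{\beta/2}$, so this term is negligible.

The two benchmarks are therefore of the same order. The maps $\tilde f\mapsto\tilde f/S_n$ and $\tilde\lambda\mapsto S_n\tilde\lambda$ transfer the upper and lower bounds. □

### 3.3 Adaptive filtering in Gaussian noise

We finish with the setting of [11, 12], for real signals. Let $m\ge1$ and $\rho\ge1$. One observes $y_t=x_t+\sigma\xi_t$ for integers $|t|\le8m$, where the $\xi_t$ are independent standard normal variables. Assume that some unknown real filter $k$, supported by $\{-m,\dots,m\}$, satisfies
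$$\|k\|_2\le\frac\rho{\sqrt{2m+1}},\qquad|x_t-(k*x)_t|\le b\quad\text{for }|t|\le7m.\tag{22}$$

Fourier transforms now live on the circle, with normalized measure. Let $\Phi$ be the compact convex set of real filters $\phi$ supported by $\{-4m,\dots,4m\}$ such that $\|\hat\phi\|_\infty\le3$ and $\|\hat\phi\|_1\le2\rho^2/(2m+1)$. Let $\tilde\phi$ solve the convex program
$$\min_{\phi\in\Phi}\ \max_{\phi'\in\Phi}\ \big|(\phi'*(y-\phi*y))_0\big| .$$

**Theorem 4.** *Under (22), for each $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,*
$$|(\tilde\phi*y)_0-x_0|\le C\rho\Big\{b+\sigma\rho\sqrt{\frac{\log(2m/\epsilon)}m}\Big\},$$
*where $C$ is an absolute constant.*

**Remark 2.** When $b$ is of order $\sigma\rho/\sqrt m$, this bound is quadratic in $\rho$, as is the lower bound of [11]. The upper bound of [11] has $\rho^4$, with an observation window shorter by a constant factor.

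**Proof of Theorem 4.** The proof of Lemma 5 applies to convolution with $k$ on $\ell_2\{-m,\dots,m\}$. The factor $1/2$ in $q$ becomes $1/(2m+1)$, and the bound in (20) becomes $(4m+1)/(2m+1)\le2$. We obtain $\phi^*\in\Phi$ and a filter $p$ supported by $\{-3m,\dots,3m\}$ which satisfy (17) and (18).

Put $r=x-\phi^**x=(\iota+p)*(x-k*x)$. We have $\|\iota+p\|_1\le C\rho$ and, for every $\phi\in\Phi$,
$$\|\phi*(\iota+p)\|_1\le4\sqrt{14m+1}\,\|\phi\|_2\le C\rho .$$
Thus $|r_0|+|(\phi*r)_0|\le A_1:=C\rho b$ for every $\phi\in\Phi$.

Use Gaussian tails on a grid of $Cm$ frequencies, together with Bernstein's inequality for trigonometric polynomials. With probability at least $1-\epsilon$,
$$\nu:=\sup_\omega\Big|\sum_{|t|\le8m}\xi_te^{-\mathrm i\omega t}\Big|\le C\sqrt{m\log(2m/\epsilon)} .$$
Put $A_2=2\sigma\rho^2\nu/(2m+1)$. For all $\phi,\phi'\in\Phi$, Fourier inversion gives
$$\sigma|(\phi*\xi)_0|\le A_2,\qquad\sigma|(\phi*\phi'*\xi)_0|\le3A_2 .$$

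The objective at $\phi^*$ is therefore at most $A_1+4A_2$, and so is the objective at $\tilde\phi$. Taking $\phi'=\phi^*$ gives $|(\phi^**(x-\tilde\phi*x))_0|\le A_1+8A_2$. Finally,
$$x-\tilde\phi*y=\phi^**(x-\tilde\phi*x)+(r-\tilde\phi*r)-\sigma\,\tilde\phi*\xi ,$$
so the error at zero is at most $2A_1+9A_2$. □
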